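# Channel Bounds for Lifting Before Gaussian Interpolation in Kernel Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kernel Neural Operator (KNO) of Lowery et al. moves data to its quadrature nodes by lifting it pointwise to $p$ channels and then interpolating each channel with a Gaussian kernel. Its authors report that this order of operations mitigates the Runge phenomenon. We bound the number of channels that the effect requires. We take an isotropic Gaussian whose shape parameter stays bounded as the mesh width $h=1/n$ tends to zero, and allow arbitrary position-dependent $C^1$ lifts and pointwise read-outs. We ask for a bounded condition number and $O(h)$ error on $C^1$ data at the cell centroids. On a square grid, $\Theta(\log^2 n)$ channels are necessary and sufficient. On the triangular half of that grid, $O(n)$ suffice and $\Omega(n/\log n)$ are necessary. If one cell centre at a fixed distance from both midlines is added to the square grid, the number becomes $\Theta(n^2)$, the order of the number of nodes. For linear lifts and read-outs, the lower bounds need no assumption on conditioning.

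## 1 Introduction

Operator learning approximates maps between function spaces from samples. The locations of those samples are usually fixed by a solver or an experiment, and need not suit the integrals that a neural operator evaluates. The KNO [1] handles this on irregular domains by interpolating from the training nodes to separately chosen quadrature nodes. This transfer contributes to the term $\nu h$ in its discrete approximation theorem [1, Theorem 3.2], where $h$ is the fill distance.

The experiments in [1] interpolate with Gaussian kernels, which suffer from the Runge phenomenon on uniform nodes. Section 2.2.2 of that paper reports that the problem is reduced when the channel lift comes first. This is an attractive remedy, since it keeps the same interpolation matrix. Its price is the number $p$ of channels, which matters in an architecture designed for low memory use.

In this paper we show that the price depends sharply on the arrangement of the nodes. We compare three planar node sets with fill distance and separation of order $1/n$, using the same isotropic Gaussian with bounded shape parameter. Stable first-order recovery at the cell centroids needs about $\log^2 n$, $n$ and $n^2$ channels, respectively. The first and third counts are sharp up to constants, and the second up to one logarithm. The second node set is the uniform triangular lattice. The Darcy mesh of [1] has 861 nodes, 120 of them on the boundary, which are the counts of this lattice for $n=40$.

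The lower bounds cover all $C^1$ lifts and read-outs, and hence GeLU networks of any size. They concern the transfer stage, that is, what can be read pointwise from the interpolated channels. They do not exclude a repair by later nonlocal layers.

### 1.1 Connections to other methods

Platte and Driscoll [2] analysed Gaussian interpolation with equispaced centres by converting it to polynomial interpolation in an exponential variable. We use their substitution. Bos [3] and Bloom [4] studied the exponential Lebesgue constant of polynomial interpolation on the simplex lattice. Quantitative lower bounds for Gaussian Lebesgue constants on quasi-uniform nodes are raised as a question in [5]. The impossibility theorem of [6] limits every method that uses equispaced samples, but only at rates faster than root-exponential. Our obstructions appear already at first order.

Several known methods are linear transfers with one channel. They include rescaled and eigen-rational kernel interpolation [7, 8], surveyed in [9]. With polynomials in place of Gaussians, they include the barycentric interpolants of Berrut [10] and Floater and Hormann [11]. Logarithmic bounds in that univariate setting are known [12, 13], and we claim no novelty for one channel in one dimension. Bounded Lebesgue constants are obtained in [14] from weights that vary with the evaluation point, without a count of channels. Our construction on the cube thins the windows of [11] and uses its sign argument.

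We know of no earlier lower bound that optimizes over several channels. The proofs use bump functions and topology as in [15], a variant of the principle that perturbed identity matrices have high rank [16], and exponential conjugation in the spirit of [17]. The main new argument is a multiscale rank estimate on the triangle.

## 2 Lifted Transfers

### 2.1 Function Space Formulation

**Architecture.** Let $X$ and $Y$ be finite sets of training and quadrature nodes in $\Omega\subset\mathbb R^d$. Let
$$K(x,y)=e^{-a\|x-y\|_2^2},\qquad 0<a\le a_0 .$$
Write $\ell_x$, $x\in X$, for the cardinal functions of interpolation by $K$ on $X$. A *transfer with $p$ channels* is a map
$$T(f)(y)=\mathcal P_y\Big(\sum_{x\in X}\ell_x(y)\,\mathcal L_x(f(x))\Big),\qquad y\in Y, \tag{1}$$
with arbitrary $C^1$ maps $\mathcal L_x:\mathbb R\to\mathbb R^p$ and $\mathcal P_y:\mathbb R^p\to\mathbb R$. It is *linear* if all these maps are linear. Plain interpolation is a linear transfer with $p=1$. So is interpolation by any amplitude-modulated kernel $w(x)w(y)K(x,y)$ with $w>0$.

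The Jacobian of (1) at an input $f$ has the form
$$S_f(y,x)=\ell_x(y)\,\langle v_y,u_x\rangle,\qquad u_x,v_y\in\mathbb R^p. \tag{2}$$
Thus it is the entrywise product of the interpolation matrix with a matrix of rank at most $p$.

**Error and conditioning.** For an integer $s\ge1$, define
$$e_s(T)=\sup_{\|f\|_{C^s(\Omega)}\le1}\ \max_{y\in Y}|T(f)(y)-f(y)|,$$
$$\kappa(T)=\max\Big\{1,\ \sup_{\|f\|_\infty\le1}\ \max_{y\in Y}\sum_{x\in X}|S_f(y,x)|\Big\}.$$

### 2.2 Discretization

Put $h=1/n$. We consider three node sets.

- **Cube.** $X_\square=h\{0,\dots,n\}^d$, and $Y$ is the set of cell centres.
- **Triangle** ($d=2$). $X_\triangle=\{x\in X_\square:x_1+x_2\le1\}$, and $Y$ is the set of centroids of the $n^2$ triangles in the standard subdivision.
- **One additional node** ($d\ge2$). $X_+=X_\square\cup\{z\}$, where $z$ is a cell centre with at least two coordinates at distance at least $\delta>0$ from $1/2$. Again $Y$ is the set of cell centres.

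The positive constants $c,C$, and those implicit in $\asymp$, may depend on $d,s,a_0,\delta$ and on the parameters $\nu,B$ below. They do not depend on $n,p,a$ or $T$. Throughout, $n$ is sufficiently large in terms of the same parameters.

**Remarks.** On these node sets, any pattern of values $\pm ch^s$ extends to a function with $\|f\|_{C^s}\le1$ and $\|f\|_\infty\le ch^s$. Hence
$$\kappa(T)\le C\big(1+h^{-s}e_s(T)\big)\qquad\text{for linear }T. \tag{3}$$
All our constructions are linear, so GeLU networks with coordinate inputs approximate their lifts and read-outs arbitrarily well in $C^1$ on compact sets [18]. Their coefficients have exponential range, and we assume exact arithmetic.

## 3 Channel Theorems

The first theorem gives the benefit of width on a product grid.

**Theorem 3.1 (Cube).** *Let $X=X_\square$ and $\Lambda=1+(\log n)^d/p$.*

1. *For every $p\ge1$ there is a linear transfer with $p$ channels such that $\kappa(T)\le C\Lambda$ and $e_s(T)\le C\Lambda h^s$.*
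2. *Fix $\nu>0$. Every transfer with $p$ channels and $e_s(T)\le\nu h^s$ has $\kappa(T)\ge c\Lambda$.*

*Proof.* See Appendix B.1. ∎

The second shows that removing half of the grid makes the required width polynomial in $n$.

**Theorem 3.2 (Triangle).** *Let $X=X_\triangle$.*

1. *There is a linear transfer with $p\le Cn$, $\kappa(T)\le C$ and $e_1(T)\le Ch$.*
2. *Every transfer with $\kappa(T)\,p\le cn/\log n$ satisfies*
$$e_s(T)\ge c\,\big(\kappa(T)\,p\big)^{-s}.$$
*Every linear transfer with $p\le cn/\log n$ satisfies $e_s(T)\ge cp^{-s}$.*

*Proof.* See Appendix B.2. ∎

The third shows that a single additional sample can make the required width proportional to the number of nodes.

**Theorem 3.3 (One additional node).** *Let $X=X_+$.*

1. *There is a linear transfer with $p=|X_+|$, $\kappa(T)=1$ and $e_1(T)\le Ch$.*
2. *Every transfer with $p\le cn^d$ and $\kappa(T)\le e^{cn}$ satisfies*
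$$e_s(T)\ge c\,p^{-s/d}.$$
*For linear transfers, the condition on $\kappa(T)$ can be omitted.*

*Proof.* See Appendix B.3. ∎

## 4 Results

**Channel counts.** Fix a sufficiently large constant $B$. Taking $s=1$ in the three theorems gives the least $p$ for which $\kappa(T)\le B$ and $e_1(T)\le Bh$ can both hold.

| Training nodes | Necessary | Sufficient |
|---|---|---|
| Cube | $c(\log n)^d$ | $C(\log n)^d$ |
| Triangle | $cn/\log n$ | $Cn$ |
| Cube and one node | $cn^d$ | $(n+1)^d+1$ |

For linear transfers, (3) shows that the accuracy requirement alone forces these lower bounds.

**The fill-distance estimate.** The proof of [1, Theorem 3.2] bounds the interpolation error by a constant times $h$ on a compact class of $C^1$ functions. For our kernels on the triangle, that constant cannot be independent of the mesh, even on the closure of the $C^2$ unit ball. A lift of fixed width does not repair this. By Theorem 3.2, the worst-case error on every $C^s$ ball stays bounded away from zero if the transfers are linear or uniformly well conditioned. On the cube, $O((\log n)^d)$ channels improve the estimate to $O(h^s)$ for $C^s$ data.

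**Coordinates in the lift.** Suppose that $\mathcal L_x$ does not depend on $x$ and that $e_s(T)\le1/2$. At a constant input, each row of (2) is a multiple of $(\ell_x(y))_x$. For each $y$, the mean value theorem between the inputs $-1$ and $1$ gives a constant input whose row sum is at least $1/2$. Therefore
$$\kappa(T)\ge\frac12\max_{y\in Y}\frac{\sum_x|\ell_x(y)|}{\big|\sum_x\ell_x(y)\big|}.$$
The quotient is the Lebesgue function of the rescaled interpolant [7]. Without coordinates, no amount of width or nonlinearity improves on its conditioning by more than a factor of two.

## 5 Conclusion

For isotropic Gaussians with bounded shape parameter, lifting before interpolation can give a stable, first-order accurate transfer. The necessary width is polylogarithmic on a product grid, nearly $n$ on the triangular lattice, and proportional to the number of nodes on a grid with one suitably placed additional node. Fill distance and separation do not distinguish these cases.

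We have not removed the logarithmic gap in Theorem 3.2. We also do not treat other quadrature nodes, shape parameters that grow with $n$, or the general Mahalanobis metrics trained in [1]. An affine change of variables does extend Theorem 3.2 to any triangle, with the metric in which two of its edges are orthonormal. The bounds are asymptotic and give no useful numerical estimate at $n=40$.

## Appendix A: Technical Details

### A.1 Cardinal functions on a grid

Measure length in units of $h$ and put $\tau=ah^2$. In one dimension, the interpolation space is $e^{-\tau t^2}$ times the polynomials of degree at most $n$ in $e^{2\tau t}$. Lagrange's formula gives
$$\ell_i(t)=\frac{\omega(t)}{\omega'(i)}\,\chi(t-i),\qquad \chi(u)=\frac{\tau}{\sinh\tau u},\qquad \omega(t)=e^{\tau t(n-t)}\prod_{j=0}^n\frac{\sinh\tau(t-j)}{\tau}. \tag{4}$$
Since $\tau n^2=a$, we have $\omega(t)/\prod_j(t-j)\asymp1$ on $[0,n]$. For $0<|u|\le n$ we have $u\chi(u)\asymp1$ and $\chi(u)-1/u=O(\tau^2n)$. The cardinal functions of $X_\square$ are products of the functions (4).

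### A.2 From accuracy to Jacobians

**Lemma A.1.** *There is $c_0=c_0(d,s)>0$ with the following property. Let $B_1,\dots,B_m$ be disjoint open cubes of half-width $r\le1$, centred at $y_1,\dots,y_m\in Y$. Suppose $e_s(T)\le c_0r^s$.*

*(a) For some input $f$ with $\|f\|_\infty\le1$,*
$$\sum_{I=1}^m\ \sum_{x\in X\cap B_I}|S_f(y_I,x)|\ge m/2 .$$
*If $T$ is linear, every inner sum is at least $1/2$.*

*(b) For some input $f$ with $\|f\|_\infty\le1$ and some $|X|\times m$ matrix $\Phi$ with absolute row sums at most one,*
$$\big|\det\big((S_f(y_I,x))_{I,x}\,\Phi\big)\big|\ge2^{-m}.$$

*Proof.* Fix a smooth $\varphi$ supported in $(-1,1)^d$ with $0\le\varphi\le1=\varphi(0)$. Put $c_0=1/(2\|\varphi\|_{C^s})$ and $\beta=2c_0r^s$. For $\xi\in[-1,1]^m$, let
$$f_\xi=\beta\sum_I\xi_I\,\varphi\big((\cdot-y_I)/r\big),\qquad F_I(\xi)=T(f_\xi)(y_I)/\beta .$$
Then $\|f_\xi\|_{C^s}\le1$, so $\|F(\xi)-\xi\|_\infty\le1/2$. The Jacobian of $F$ is the product in (b), with $\Phi(x,I)=\varphi((x-y_I)/r)$.

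The mean of $\partial F_I/\partial\xi_I$ over $\xi_I\in[-1,1]$ is at least $1/2$. Summing over $I$ and averaging over $\xi$ proves (a). In the linear case each of these derivatives is constant.

For $\|w\|_\infty\le1/2$, the map $\xi\mapsto w+\xi-F(\xi)$ has a fixed point by Brouwer's theorem. The image of $F$ therefore has volume at least one. Since the domain has volume $2^m$, the area formula gives (b). ∎

## Appendix B: Channel Bounds

### B.1 The Cube

*Proof of Theorem 3.1.*

**Construction.** First let $d=1$, in grid units. Write $\partial^s$ for the $s$-th forward difference. For each residue $r$ modulo $p$, define weights $w^r$ by
$$\sum_{i=0}^n w^r_i\,g(i)=\sum_{i\in W_r}(-1)^i\,\partial^sg(i),\qquad W_r=\{0\le i\le n-s:\ i\equiv r \bmod p\}.$$
Given a half-integer $t\in(0,n)$, choose $r$ so that $t\in[i,i+s]$ for some $i\in W_r$. Set
$$T(f)(ht)=\frac1{Z(t)}\sum_iw_i^r\chi(t-i)f(hi),\qquad Z(t)=\sum_iw_i^r\chi(t-i).$$
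By (4), this is a linear transfer. Channel $r$ lifts $f(hi)$ to $w_i^r\omega'(i)f(hi)$, and the read-out divides the chosen channel by $\omega(t)Z(t)$.

We check that $|Z(t)|\ge1$. Replacing $\chi(u)$ by $1/u$ changes $Z(t)$ by $O(\tau^2n^2)=o(1)$ and turns it into
$$\sum_{i\in W_r}\frac{(-1)^i\,s!}{\prod_{j=0}^s(t-i-j)}.$$
All windows $[i,i+s]$ at distance less than one from $t$ contribute with the same sign. A window containing $t$ contributes at least $4$ in modulus. The remaining windows contribute at most
$$2\sum_{u\ge1}\frac{s!}{u(u+1)\cdots(u+s)}=\frac2s .$$
Hence $|Z(t)|\ge1$, and
$$\kappa(T)\le C\max_t\sum_{i\in W_r}\frac1{1+|t-i|}\le C\Big(1+\frac{\log n}p\Big).$$

For the error, put $F(x)=(f(hx)-f(ht))\,(t-x)\chi(t-x)$. If $\|f\|_{C^s}\le1$, then $\|F^{(s)}\|_\infty\le Ch^s$. Since $F(t)=0$, divided differences give
$$T(f)(ht)-f(ht)=-\frac{s!}{Z(t)}\sum_{i\in W_r}(-1)^iF[i,\dots,i+s,t].$$
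Apply the divided-difference recursion to $t$ and the end of the window farthest from $t$. It bounds each summand by $Ch^s/(1+|t-i|)$, as required.

In dimension $d$, take the tensor product of $d$ such transfers, each with $\lfloor p^{1/d}\rfloor$ channels. Condition numbers multiply, and the error is bounded by telescoping over the coordinates. Finally, $(1+\log n/\lfloor p^{1/d}\rfloor)^d\le C\Lambda$.

**Lower bound.** Fix an odd integer $b\ge3$ with $\nu\le c_0(b/2)^s$, and choose $k$ with $2^k\le n/b<2^{k+1}$. Take $m=2^{kd}$ adjacent blocks of side $bh$, indexed by $I\in\{0,\dots,2^k-1\}^d$. Their centres $y_I$ lie in $Y$.

Fix the input given by Lemma A.1(a). Let $x_I$ maximize $|S_f(y_I,x)|$ over the nodes inside block $I$, and put
$$A(I,J)=\frac{S_f(y_I,x_J)}{\prod_j\chi\big((y_I-x_J)_j/h\big)},\qquad \mu_I=|A(I,I)| .$$
By (2) and (4), $A$ has rank at most $p$. Moreover,
$$\sum_I\mu_I\ge cm,\qquad \sum_J\frac{|A(I,J)|}{\prod_j(1+|I_j-J_j|)}\le C\kappa(T). \tag{5}$$

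For each $(k_1,\dots,k_d)\in\{0,\dots,k\}^d$, partition the index set into boxes $Q$ with sides $2^{k_j}$. Lemma B.1 below and the Cauchy–Schwarz inequality give
$$\sum_Q\frac1{|Q|}\sum_{I,J\in Q}\mu_I|A(I,J)|\ \ge\ \sum_Q\frac{(\sum_{I\in Q}\mu_I)^2}{4p|Q|}\ \ge\ \frac{(\sum_I\mu_I)^2}{4pm}.$$
Sum over all $(k+1)^d$ partitions. A pair $I,J$ shares a box only if $2^{k_j}\ge1+|I_j-J_j|$ for every $j$. Its total weight is therefore at most $2^d/\prod_j(1+|I_j-J_j|)$. By (5),
$$C\kappa(T)\ge\frac{(k+1)^d\sum_I\mu_I}{4pm}\ge\frac{c(\log n)^d}p .$$
Together with $\kappa(T)\ge1$, this proves part 2. ∎

**Lemma B.1.** *If a square matrix $A$ has rank at most $p$ and $\mu_I=|A(I,I)|$, then*
$$\sum_{I,J}\mu_I|A(I,J)|\ge\frac1{4p}\Big(\sum_I\mu_I\Big)^2.$$

*Proof.* Discard the indices with $\mu_I=0$. Draw $I_1,\dots,I_{2p}$ independently with probabilities proportional to $\mu_I$. The matrix $(A(I_i,I_j)/\mu_{I_j})_{i,j}$ has rank at most $p$, and its diagonal entries have modulus one.

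The rows with off-diagonal absolute sum less than one index a strictly diagonally dominant submatrix, so there are at most $p$ of them. The total off-diagonal absolute sum is thus at least $p$. Its expectation is $2p(2p-1)\sum_{I,J}\mu_I|A(I,J)|/(\sum_I\mu_I)^2$. ∎

### B.2 The Triangle

Work in grid units, and add a coordinate with index $0$ so that the three coordinates of a point sum to $n$. Nodes are then triples $\alpha$ of nonnegative integers. Centroids are positive triples $t$ whose entries have distance $1/3$ from $\mathbb Z$. Put
$$\Delta=t-\alpha,\qquad |\Delta|=\max_j|\Delta_j|,\qquad G(t,\alpha)=\prod_{j=0}^2\frac{\Gamma(t_j+1)}{\alpha_j!},\qquad E(\Delta)=-\sum_{j=0}^2\Delta_j\log|\Delta_j|.$$
Since $\sum_j\Delta_j=0$, the function $E$ is odd and homogeneous of degree one.

Lemma B.2 below proves two estimates. The first holds for all $t,\alpha$:
$$|\ell_\alpha(t)|\le C\,G(t,\alpha)\,e^{C|\Delta|}. \tag{6}$$
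For the second, fix $H\ge1$. There is $\delta_H>0$ such that, for large $n$,
$$|\ell_\alpha(t)|\asymp\frac{G(t,\alpha)\,e^{E(\Delta)}}{|\Delta_0\Delta_1\Delta_2|^{1/2}}\qquad\text{if }\ |\Delta|\le H|\Delta_0|\ \text{ and }\ \min(|\Delta_1|,|\Delta_2|)\le\delta_Hn. \tag{7}$$

*Proof of Theorem 3.2.*

**Construction.** Let $b$ be a large fixed integer. Give one channel to each class of nodes with prescribed $\alpha_1$ and prescribed $\alpha_2 \bmod b$. Do the same with the indices $1,2$ exchanged. This uses at most $2b(n+1)$ channels. The lift multiplies the value at $\alpha$ by $\alpha!=\alpha_0!\alpha_1!\alpha_2!$ in the channels containing $\alpha$, and by zero in the others.

Consider a centroid with $t_1\le t_2$; the other case is symmetric. On the row $\alpha_1=\lfloor t_1\rfloor+2$ we have $\Delta_1=-\gamma$ with $\gamma\in\{4/3,5/3\}$. There (7) applies with $H=6$, and $E(\Delta)=-\gamma\log|\Delta_2|+O(1)$. Hence
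$$\alpha!\,|\ell_\alpha(t)|\asymp|\Delta_2|^{-1-\gamma}\prod_j\Gamma(t_j+1).$$
The row contains a node with $|\Delta_2|\le2$. Read the channel of its class in this row, and divide by the sum of $\alpha!\,\ell_\alpha(t)$ over that class.

For large $b$, the chosen node contributes at least twice the absolute sum of the other terms. The resulting weights sum to one and are $O(|\Delta|^{-7/3})$. Their absolute sum and first absolute moment are bounded, which proves part 1.

**Lower bound.** The idea is to study the low-rank factor in (2) on squares of increasing size. If distant squares interact weakly, their numerical ranks add. If they interact strongly, one of three diagonal conjugations produces very large singular values, and these add along a line.

Put $\kappa_*=\kappa(T)$ for the general assertion and $\kappa_*=1$ for the linear one. We may assume $e_s(T)\le1$. Then $\kappa(T)\le n^{s+1}$, by the hypothesis in the first case and by (3) in the second.

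We find constants $C_1,c_1$ and $c_2\le\delta_0\le1/8$ such that, for integers $D_0$ with $C_1\log n\le D_0\le\delta_0n$,
$$e_s(T)\le c_1(D_0h)^s\quad\Longrightarrow\quad\kappa_*p\ge c_2\,n/D_0 . \tag{8}$$
This suffices. Under the hypothesis of part 2, the choice $D_0=\lfloor c_2n/(2\kappa_*p)\rfloor$ is admissible and violates the conclusion of (8). So $e_s(T)>c_1(D_0h)^s\ge c(\kappa_*p)^{-s}$.

Let $D_k=72^kD_0$, and let $m$ be the largest index with $D_m\le\delta_0n$. In the coordinates $1,2$, fix a half-open square of side $D_m$ with integer corners inside the triangle. For $k\le m$, divide it into *level-$k$ squares* of side $D_k$. For a matrix $A$, write $A[Q,Q']$ for the block whose rows are the centroids in $Q$ and whose columns are the nodes in $Q'$.

Let $\mathcal N(A;\sigma)$ count the singular values of $A$ that exceed $\sigma$. This count does not increase on passing to a submatrix. Weyl's inequalities give
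$$\mathcal N(A+A'+A'';\sigma-\sigma')\ge\mathcal N(A;\sigma)-\operatorname{rank}A'\qquad\text{if }\|A''\|_2\le\sigma'\le\sigma. \tag{9}$$

*Step 1: the smallest squares.* In each level-0 square, choose a centroid within distance one of the centre. For small $c_1$, Lemma A.1(a) applies to these centroids with $r=D_0h/4$. Fix the input it provides. With $u,v$ as in (2), set
$$M(t,\alpha)=G(t,\alpha)\langle v_t,u_\alpha\rangle .$$
This matrix has rank at most $p$, and $S_f(t,\alpha)=M(t,\alpha)\,\ell_\alpha(t)/G(t,\alpha)$.

Each inner sum in Lemma A.1(a) is at most $\kappa(T)$. So in both cases a fraction at least $1/(4\kappa_*)$ of the squares have inner sum at least $1/4$. Such a square $Q$ contains a pair with $|S_f(t,\alpha)|\ge1/(4D_0^2)$. By (6), there is a constant $C_2$, depending only on $a_0$, such that
$$\|M[Q,Q]\|_2>\sigma_0:=e^{-C_2D_0}. \tag{10}$$

*Step 2: three conjugations.* Put $\varepsilon=e^{-C_2-74}$. For $j\in\mathbb Z/3$, let $g^j$ be the vector with entries $\varepsilon,\,1,\,-1-\varepsilon$ in positions $j,\,j+1,\,j+2$. Define
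$$\theta_j(\Delta)=-\sum_i\Delta_i\log|g^j_i|=\Delta_j\log(1/\varepsilon)-\Delta_{j+2}\log(1+\varepsilon),$$
$$M_j(t,\alpha)=e^{\theta_j(t-\alpha)}M(t,\alpha).$$
Since $\theta_j$ is linear, $M_j$ also has rank at most $p$.

Suppose $\Delta=\lambda g^j+w$ with $\lambda\ne0$ of either sign, $|w|\le\varepsilon|\lambda|/2$ and $\sum_iw_i=0$. Put $x_i=w_i/(\lambda g_i^j)$. Then
$$\theta_j(\Delta)-E(\Delta)=\sum_i\lambda g_i^j\big((1+x_i)\log(1+x_i)-x_i\big).$$
The expression in the large parentheses lies in $[0,x_i^2]$, so
$$|\theta_j(\Delta)-E(\Delta)|\le\frac{3|w|^2}{\varepsilon|\lambda|}. \tag{11}$$
Such a $\Delta$ also satisfies $|\Delta|\le H|\Delta_0|$ with $H=6/\varepsilon$. We now fix $\delta_0=\min(\delta_H,1/8)$, so that (7) applies to all these pairs in the largest square.

*Step 3: adding along lines.* For a level-$k$ square $Q$, put
$$N(Q)=\sum_j\mathcal N\big(M_j[Q,Q];e^{D_k}\big).$$
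We claim that
$$\sum_{Q\text{ of level }k}N(Q)\le Cpn/D_k. \tag{12}$$

Fix $j$ and write $D=D_k$. Sort the squares by their centres into $O(n/D)$ strips of width $D$ parallel to $g^j$. Split each strip into a bounded number of families whose centres are at least $C_3D$ apart along the strip.

If $t$ and $\alpha$ lie in different squares of one family, then $\Delta=\lambda g^j+w$ with $|w|\le CD$ and $|\lambda|\ge cC_3D$. For a large constant $C_3$, the bound (11) is at most $D/2$. By (7),
$$|M_j(t,\alpha)|\le C\kappa(T)\,n^{3/2}e^{D/2}.$$
There are at most $n^2$ rows and $n^2$ columns. On the union of the family, $M_j$ therefore differs from its block diagonal by a matrix of norm at most $Cn^{s+9/2}e^{D/2}$. This is at most $e^D$ once $C_1$ is large.

By (9), the sum of $\mathcal N(M_j[Q,Q];e^D)$ over the family is at most $\operatorname{rank}M_j\le p$. Summing over the families and over $j$ proves (12).

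*Step 4: adding across scales.* Let $Q$ have level $k+1$, and write $D=D_k$. Divide its $72^2$ children into $36$ classes of $144$, according to their two position indices modulo $6$.

Let $Q',Q''$ be distinct children in one class. The difference of their centres has norm at least $6D$ and coordinate sum zero, so some coordinate $j$ is at least $3D$. For all $t\in Q'$ and $\alpha\in Q''$, we then have $\Delta_j\ge D$ and $|\Delta|\le144D$. Thus
$$\theta_j(\Delta)\ge\big(\log(1/\varepsilon)-144\varepsilon\big)D\ge(C_2+73)D.$$
The block $M_j[Q',Q'']$ is a submatrix of $M_j[Q,Q]$. It is therefore within $e^{72D}$ in norm of a matrix of rank at most $N(Q)$. Undoing the diagonal scalings shows that $M[Q',Q'']$ is within $e^{-(C_2+1)D}$ of a matrix of rank at most $N(Q)$.

On the union of a class, $M$ is consequently the sum of its block diagonal, a matrix of rank at most $144^2N(Q)$, and a matrix of norm at most $144e^{-(C_2+1)D}$. Define
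$$\sigma_{k+1}=\sigma_k-144e^{-(C_2+1)D_k},\qquad R_k=\sum_{Q\text{ of level }k}\mathcal N\big(M[Q,Q];\sigma_k\big).$$
All $\sigma_k$ are positive, because $D_0$ is large. In each parent square, apply (9) to the class that contributes most to $R_k$. Summing over parents gives
$$R_{k+1}\ge\frac{R_k}{36}-144^2\sum_{Q\text{ of level }k+1}N(Q).$$
Multiplying by $D_{k+1}=72D_k$ and using (12), we obtain
$$D_{k+1}R_{k+1}\ge2D_kR_k-Cpn. \tag{13}$$

*Step 5: conclusion.* There is only one square of level $m$, so $D_mR_m\le np$. Downward induction in (13) gives $D_0R_0\le Cpn$. On the other hand, (10) gives
$$R_0\ge\frac{(D_m/D_0)^2}{4\kappa_*},\qquad D_m>\delta_0n/72 .$$
These inequalities prove (8). ∎

**Lemma B.2.** *The estimates (6) and (7) hold.*

*Proof.* Put $q=e^{2\tau}$ and $P_k(x)=\prod_{i=0}^{k-1}(x-q^i)$. The interpolation space is $e^{-\tau(t_1^2+t_2^2)}$ times the polynomials of total degree at most $n$ in $q^{t_1},q^{t_2}$.

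For real $A$, define the formal power series
$$\psi_A(x)=\sum_{k\ge0}\frac{P_k(q^A)}{\prod_{i=1}^k(1-q^i)}\,x^k .$$
For integers $A\ge0$, the $q$-binomial theorem [19] states that $\psi_A(x)=\prod_{i=0}^{A-1}(1-q^ix)$. Let $F$ be the coefficient of $x^{\alpha_0}$ in $\psi_{\Delta_1}(x)\psi_{\Delta_2}(x)/(1-x)$. Then
$$\ell_\alpha(t)=F\prod_{j=1}^2e^{-\tau(t_j^2-\alpha_j^2)}\frac{P_{\alpha_j}(q^{t_j})}{P_{\alpha_j}(q^{\alpha_j})}. \tag{14}$$
Indeed, the right side lies in the interpolation space and equals one at $\alpha$. It vanishes at nodes with $t_1<\alpha_1$ or $t_2<\alpha_2$. At any other node, $1\le\Delta_1+\Delta_2\le\alpha_0$, so the series defining $F$ is a polynomial of degree less than $\alpha_0$ and $F=0$.

We use the identities
$$\psi_A\psi_B=\sum_{k\ge0}\gamma_kx^k\psi_{A+B-k},\qquad \gamma_k=\frac{P_k(q^A)P_k(q^B)}{P_k(q^k)},\qquad \frac{\psi_A(x)}{1-x}=\psi_{A-1}(qx).$$
For positive integers $A,B$, the last is immediate. The first is the $q$-Vandermonde identity $P_AP_B=\sum_k\gamma_kP_{A+B-k}$, evaluated at $1/x$. It follows from the Newton expansion of $P_B$ at $q^A,q^{A+1},\dots$. Every coefficient in these identities is a polynomial in $q^A,q^B$, so they extend to real $A,B$.

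With $A=\Delta_1$ and $B=\Delta_2$, they give
$$F=\sum_{k=0}^{\alpha_0}F_k,\qquad F_k=\gamma_k\prod_{i=1}^{\alpha_0-k}\frac{q^{-\Delta_0-k}-q^i}{1-q^i}.$$
Every exponent of $q$ here is $O(n)$, so $q^u-q^v=2\tau(u-v)e^{O(\tau n)}$. Each product has $O(n)$ factors, and $\tau n^2\le a_0$. We may therefore replace every $q^u-q^v$ by $2\tau(u-v)$, at the cost of an overall factor bounded above and below.

In particular, the contribution of $F_0$ to (14) has modulus comparable to
$$\prod_{j=0}^2\left|\binom{t_j}{\alpha_j}\right|=\frac{G(t,\alpha)}{\prod_j|\Gamma(1+\Delta_j)|}\asymp\frac{G(t,\alpha)\,e^{E(\Delta)}}{|\Delta_0\Delta_1\Delta_2|^{1/2}}. \tag{15}$$
The last step uses Stirling's formula, and the reflection formula for negative $\Delta_j$. The same replacement gives
$$\left|\frac{F_k}{F_0}\right|\le C\Big(\frac{2a}n\Big)^k\prod_{i=1}^k\frac{(|\Delta_1|+i)(|\Delta_2|+i)}{i\,|\Delta_0+i|}. \tag{16}$$

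The $l$-th smallest of the numbers $|\Delta_0+i|$ is at least $l/3$, so their product is at least $k!/3^k$. Also $\prod_{i\le k}(|\Delta|+i)/i\le2^{|\Delta|+k+1}$. Hence (16) is at most $C4^{|\Delta|}(24a/n)^k$. Summing over $k$ and using $|E(\Delta)|\le C|\Delta|$ proves (6).

For (7), note that
$$\prod_{i=1}^k|\Delta_0+i|\ge\big(c(|\Delta_0|+k)\big)^k .$$
This holds factor by factor if $|\Delta_0|\ge2k$, and follows from the bound $k!/3^k$ otherwise. If $|\Delta|\le H|\Delta_0|$, we obtain $\prod_{i\le k}(|\Delta_2|+i)/|\Delta_0+i|\le(CH)^k$. By symmetry, assume $|\Delta_1|\le\delta_Hn$. The binomial series and (16) give
$$\sum_{k\ge1}|F_k/F_0|\le C\Big((1-CHa/n)^{-|\Delta_1|-1}-1\Big)\le\frac12$$
for small $\delta_H$ and large $n$. Now (7) follows from (15). ∎

### B.3 One Additional Node

Let $\ell_x$ denote the cardinal functions of $X_\square$, and put
$$R_d(y,z)=K(y,z)-\sum_{x\in X_\square}\ell_x(y)K(x,z),\qquad \rho(y)=\frac{R_d(y,z)}{R_d(z,z)}.$$
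The function $\rho$ lies in the interpolation space of $X_+$, vanishes on the grid, and equals one at $z$. The cardinal functions of $X_+$ are therefore
$$\ell_z^+=\rho,\qquad \ell_x^+=\ell_x-\ell_x(z)\rho\quad(x\in X_\square). \tag{17}$$

*Proof of Theorem 3.3.*

**Construction.** Give each node its own channel. At $y=z$, read $f(z)$.

For another cell centre $y$, choose $j$ with $y_j\ne z_j$. Take two vertices of the cell of $y$ that differ only in coordinate $j$. By (4), the ratios $\ell_x(y)/\ell_x(z)$ at these vertices have opposite signs. So at least one vertex has $\ell_x^+(y)\ne0$. Reading its channel and dividing by $\ell_x^+(y)$ returns $f(x)$, which proves part 1.

**Lower bound.** Take $Y_0$ and $\eta$ from Lemma B.3 below. If $p\le cn^d$, the set $Y_0$ contains $m=2p$ points with mutual distances at least $c'p^{-1/d}$. Suppose $e_s(T)<cp^{-s/d}$ with $c$ small. Then Lemma A.1(b) applies to these points.

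By (2) and Lemma B.3, their rows of the Jacobian split as $S'+S''$, where
$$S'(y,x)=\rho(y)\,b_x\langle v_y,u_x\rangle$$
has rank at most $p$. The absolute row sums of $S'$ and $S''$ are at most $2\kappa(T)$ and $2\eta\kappa(T)$, respectively. The same bounds hold after multiplication by $\Phi$.

Expand $\det(S'\Phi+S''\Phi)$ by multilinearity in the rows. Terms with more than $p$ rows from $S'\Phi$ vanish. Hadamard's inequality gives
$$2^{-2p}\le2^{2p}\big(2\kappa(T)\big)^{2p}\eta^p .$$
Thus $\kappa(T)\ge\eta^{-1/2}/8$, which contradicts $\kappa(T)\le e^{cn}$ for small $c$. For linear $T$, it contradicts (3). ∎

**Lemma B.3.** *There are constants $\delta',c>0$ with the following property. Let*
$$Y_0=\{y\in Y:\ y-z\in2h\mathbb Z^d,\ \ |y_j-\tfrac12|\le\delta'\text{ for all }j\}.$$
*Put $b_z=1$ and $b_x=-\ell_x(z)$ for $x\in X_\square$. Then, for $y\in Y_0$ and $x\in X_+$,*
$$\ell_x^+(y)=\rho(y)\,b_x\,(1+\eta_{y,x}),\qquad|\eta_{y,x}|\le\eta:=e^{-cn}.$$

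*Proof.* Let $K_1,R_1$ be the univariate kernel and residual, and let $V(u)=\prod_{i=0}^n(u-ih)$.

The Harish-Chandra–Itzykson–Zuber formula [20] states that, for $\xi,\zeta\in\mathbb R^m$,
$$\det\big(e^{2a\xi_i\zeta_j}\big)_{i,j}=c_{m,a}\prod_{i<j}(\xi_j-\xi_i)(\zeta_j-\zeta_i)\int_{U(m)}\exp\Big(2a\sum_{i,j}\xi_i\zeta_j|U_{ij}|^2\Big)\,dU,$$
where $c_{m,a}>0$ and $dU$ is Haar measure. If all entries lie in $[0,1]$, changing one of them changes the exponent by at most $2a$.

By the Schur complement formula, $R_1(u,v)$ is the determinant of the grid kernel matrix bordered by $u$ and $v$, divided by the unbordered determinant. Factoring $K_1(u,v)=e^{-au^2}e^{2auv}e^{-av^2}$ therefore gives
$$R_1(u,v)=\beta\,V(u)V(v)\,e^{O(a)}\qquad(u,v\in[0,1]), \tag{18}$$
with $\beta>0$ independent of $u,v$.

At cell midpoints, $W=|V|$ is symmetric about $1/2$ and satisfies $W(u+h)/W(u)=(u+h)/(1-u)$. So $W$ increases with $|u-1/2|$. If $W_0$ is its minimum over the midpoints, summing logarithms gives
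$$cn(u-\tfrac12)^2-C\le\log\frac{W(u)}{W_0}\le Cn(u-\tfrac12)^2+C, \tag{19}$$
where the upper bound is asserted for $|u-1/2|\le1/4$.

Let $y\in Y_0$, with $\delta'$ small. Since $y_j-z_j\in2h\mathbb Z$, the numbers $V(y_j)$ and $V(z_j)$ have the same sign, so $R_1(y_j,z_j)>0$. The kernel $R_1$ is positive semidefinite with diagonal at most one. By (18) and (19),
$$R_1(y_j,z_j)\le R_1(y_j,y_j)^{1/2}\le C\,\frac{W(y_j)}{W(h/2)}\le e^{-a}\le K_1(y_j,z_j).$$

Order the coordinates by decreasing $|z_j-1/2|$. The product structure of the grid gives
$$R_d(y,z)=\prod_jK_1(y_j,z_j)-\prod_j(K_1-R_1)(y_j,z_j).$$
It follows that $R_d(y,z)\ge e^{-da}R_1(y_1,z_1)$. The same identity at $y=z$ gives $R_d(z,z)\le\sum_jR_1(z_j,z_j)$. By (18),
$$\rho(y)\ge c\,W(y_1)/W(z_1).$$
On the other hand, (4) gives $|\ell_x(y)/\ell_x(z)|\le Cn^d\prod_jW(y_j)/W(z_j)$. Since $|z_2-1/2|\ge\delta$, estimate (19) yields
$$\frac{|\ell_x(y)|}{|\ell_x(z)|\,\rho(y)}\le Cn^d\prod_{j\ge2}\frac{W(y_j)}{W(z_j)}\le Cn^d\exp\big((Cd\,\delta'^2-c\,\delta^2)n\big).$$
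For small $\delta'$, the right side is exponentially small. The lemma now follows from (17). ∎
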